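# SHORT NULL-STEPS AND ACCELERATED DESCENT METHODS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

At the end of his 1978 report on descent methods, Lemaréchal allows a null-step to be taken at one tenth of the proposed displacement. We ask how short this step ought to be, and find that the fraction is an acceleration parameter.

With a suitable fraction and a suitable constant matrix, the 1978 algorithm attains Nesterov's rate on smooth strongly convex functions, although it has no momentum term and no restart. Combined with centered cuts, the same step yields a method for continuous minimax problems whose number of oracle calls is optimal among deterministic methods in high dimension.

## ABSTRACT

Section 1 recalls the algorithm and poses the question. Section 2 describes two classes of convex objectives and what is known about them.

Section 3 treats functions with $k$ unknown $L$-smooth pieces and quadratic growth of modulus $\mu\le L$. With the matrix $\mu I$, and with $\sqrt{\mu/L}$ in place of $0.1$, the algorithm stops within $O(k\sqrt{L/\mu}\,\log(1/\varepsilon))$ iterations.

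Section 4 treats $f(x)=\max\{c(x,y): y\in[0,1]^p\}$, where $c$ is convex and smooth in $x$, and $\nabla_x c$ has $r$ bounded derivatives in $y$. We determine the dimension-free deterministic oracle complexity of this class, up to factors depending only on $p$ and $r$. Its order is $\varepsilon^{-2(p+r)/(p+4r)}$ if $p\le 2r$, and $\varepsilon^{-2p/(p+2r)}$ if $p\ge 2r$. For $p=r=1$ this is $\varepsilon^{-4/5}$. The constants of the class are supposed known, and arithmetic work is not counted.

## 1. BASIC CONCEPTS

1.1. Let $f$ be a finite convex function on a Euclidean space, with minimal value $f^*$ and a nonempty set $X^*$ of minimizers. One *call* of the oracle at $u$ gives $f(u)$ and a subgradient $g(u)$, hence the linearization
$$\ell_u(z)=f(u)+(g(u),z-u)\le f(z).$$
We seek $x$ with $f(x)\le f^*+\varepsilon$.

1.2. Consider the algorithm of [9, Sections 4.3 and 4.5] with its matrix frozen at $\rho I$, and write $\tau\in\,]0,1]$ for the number $0.1$. Fix $m\in\,]0,1[$. Let $f_n$ be the maximum of the linearizations collected before iteration $n$, starting from $f_1=\ell_{x_1}$. One computes
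$$d_n=\arg\min_d\ \Big[f_n(x_n+d)+\frac\rho2|d|^2\Big],\qquad v_n=f_n(x_n+d_n)-f(x_n),\tag{1}$$
and stops if $v_n\ge-\varepsilon/4$. If
$$f(x_n+\tau d_n)>f(x_n)+m\tau v_n,\tag{2}$$
one makes a *null-step*: $x_{n+1}=x_n$, and the linearization at $x_n+\tau d_n$ is collected. Otherwise one makes a *serious step* $x_{n+1}=x_n+t_nd_n$, with any $t_n$ such that
$$t_n\ge\tau,\qquad f(x_{n+1})\le f(x_n)+mt_nv_n,\tag{3}$$
and collects the linearization at $x_{n+1}$.

The choice $t_n=\tau$ costs one call per iteration. The line search of [9] is also admissible. It tries the unit step first, but by convexity that step is rejected whenever (2) holds.

1.3. In [9] the short step is a convenience, meant to avoid null-steps while the matrix is still poor. The complexity theory of what became the proximal bundle method [4, 7, 13] takes $\tau=1$. We have not seen it asked what $\tau$ does to the complexity.

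1.4. There is a simple reason to expect an effect. The test (2) examines the function
$$d\mapsto [f(x_n+\tau d)-f(x_n)]/\tau .$$
This function has the same jumps of gradient as $f$, but its curvature is multiplied by $\tau$. In exchange, about $1/\tau$ such functions must be examined to cover one full displacement. Thus $\tau$ trades the cost of curvature against the cost of learning the kinks again.

## 2. FIELD OF APPLICATION

2.1. Our first class consists of *piecewise smooth* functions. We suppose that the space is covered by $k$ unknown sets such that
$$f(u')-\ell_u(u')\le \frac L2|u'-u|^2+\delta\quad\text{whenever $u,u'$ lie in the same set.}\tag{4}$$
The main case is $\delta=0$. It includes the maximum of $k$ convex functions with $L$-Lipschitz gradients, when the oracle returns the gradient of an active one.

Suppose $\delta=0$ and $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$. Zhang and Sra [22] proved linear convergence of a level method. For the proximal bundle method, Lin and Zhang [13] obtain $O(k(L/\mu)\log(1/\varepsilon))$ calls.

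They replace $L/\mu$ by its square root in [12, 13], using restarted methods with no serious/null test. Following Lan [8], these methods evaluate $f$ at a convex combination of an incumbent and a model minimizer, which is the closest device to the short step. Another route to acceleration adds Nesterov's extrapolation to the bundle method [11]. Section 3 obtains the square root from (1)–(3) alone.

2.2. Our second class consists of *continuous minimax* problems:
$$f(x)=\max_{y\in Y}c(x,y),\qquad Y=[0,1]^p .$$
Worst-case fitting over an interval and design under $p$ uncertain parameters have this form. Write $\nabla c$ for the gradient in $x$. Given integers $p,r\ge1$ and numbers $L,M,R>0$, we assume:

(a) $c$ is continuous, and each $c(\cdot,y)$ is convex with an $L$-Lipschitz gradient;

(b) for $|x|\le2R$, the map $y\mapsto\nabla c(x,y)$ is of class $C^r$, and its partial derivatives of orders $0,\dots,r$ have norm at most $M$;

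(c) $f$ has a minimizer $x^*$ with $|x^*|\le R$.

The oracle returns $f(x)$ and $g(x)=\nabla c(x,y)$ for some maximizer $y$, which it need not disclose. No concavity in $y$ is assumed. There may be infinitely many pieces, and subdifferentials of arbitrarily large dimension.

2.3. Set
$$q=\frac pr,\qquad B=\frac{MR}\varepsilon,\qquad \kappa=\frac{LR^2}\varepsilon,$$
$$T(\varepsilon)=\min\Big\{B^2,\ \max\big\{B^{2q/(q+2)},\ (\kappa B^q)^{2/(q+4)}\big\}\Big\}.\tag{5}$$
Theorems 4 and 5 show that $T(\varepsilon)$ is the order of the number of calls required by deterministic methods in high dimension, with no logarithmic gap. For fixed $L,M,R$, the exponent of $1/\varepsilon$ rises from $1/2$ to $2$ as $q$ goes from $0$ to $\infty$. These limits are the exponents of smooth and of general nonsmooth minimization.

2.4. The only earlier dimension-free bound that we know for this whole class and this oracle is the general one, $O(B^2)$ [15]. Treating $B^p$ cells of $Y$ as the pieces in [12] would suggest $\varepsilon^{-p-1/2}$. For $p=r=1$ these exponents are $2$ and $3/2$, against $4/5$ in (5).

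The exponent $2q/(q+2)$ is familiar from the entropy of convex hulls [2]. Gladin [5] gives a cutting-plane method that adapts its working dimension to the gradients it meets. Our additional difficulty is that the family of gradients $\nabla c(x,\cdot)$ moves with $x$.

## 3. ACCELERATION OF THE DESCENT METHOD

3.1. We measure progress by the optimal value in (1), as in [4, 7, 13], and we pair trial points lying in the same piece, as in [13, 22]. The new feature is the opposite effect of $\tau$ on the two kinds of step.

**Theorem 1:** *Suppose that (4) holds with $0\le\delta\le(1-m)\tau\varepsilon/8$, and that*
$$\frac\rho2\operatorname{dist}(x,X^*)^2\le f(x)-f^*\quad\text{whenever } f^*+\varepsilon<f(x)\le f(x_1).\tag{6}$$
*Set*
$$\theta=\frac m{10}\min\Big\{m\tau,\ \frac{(1-m)\rho}{L\tau}\Big\},\qquad J=\left\lceil\frac{\log\big(1+40|g(x_1)|^2/(m\rho\varepsilon)\big)}{\log(1+\theta)}\right\rceil .$$
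*Then the algorithm of 1.2 stops at some iteration $n\le1+(k+1)J$, and $f(x_n)\le f^*+\varepsilon$.*

*Proof:* Define
$$w_n=-v_n-\frac\rho2|d_n|^2=f(x_n)-\min_z\Big[f_n(z)+\frac\rho2|z-x_n|^2\Big],\qquad \Phi_n=f(x_n)-f^*+mw_n .$$
Optimality in (1) and the monotonicity of the models give, for all $j\ge n$ and all $z$,
$$f_j(z)\ge f(x_n)+v_n-\rho(d_n,z-x_n-d_n).\tag{7}$$
At $z=x_n$ this yields $\rho|d_n|^2\le-v_n$. Hence $|v_n|/2\le w_n\le|v_n|$.

If $f(x_n)>f^*+\varepsilon$, take for $z$ in the definition of $w_n$ the midpoint of $x_n$ and its projection onto $X^*$. By convexity and (6), $w_n\ge(f(x_n)-f^*)/4$. Thus in all cases
$$f(x_n)-f^*\le\max\{\varepsilon,4|v_n|\}.$$
This justifies the stopping test. It also shows that, as long as the algorithm has not stopped,
$$m\varepsilon/8<\Phi_n\le5|v_n|.\tag{8}$$

Suppose that step $n$ is serious, and set $D=f(x_n)-f(x_{n+1})\ge mt_n|v_n|$. Add $\frac\rho2|z-x_{n+1}|^2$ to (7), with $j=n+1$, and minimize in $z$. We obtain
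$$w_{n+1}\le w_n-D+t_n\rho|d_n|^2\le w_n-D+D/m .$$
Therefore
$$\Phi_{n+1}\le\Phi_n-mD\le\Phi_n-m^2\tau|v_n|\le\Phi_n/(1+\theta).$$

Suppose now that steps $i,\dots,j-1$ are null, with common origin $x$. Then (7), with $n=i$ and $z=x+d_j$, gives
$$w_j\le w_i-\frac\rho2|d_j-d_i|^2.\tag{9}$$
In particular $\Phi$ never increases.

Assume in addition that step $j$ is null, and that $u=x+\tau d_i$ and $u'=x+\tau d_j$ lie in the same set of (4). Since $\ell_u\le f_j\le f$,
$$\ell_u(u')=(1-\tau)\ell_u(x)+\tau\ell_u(x+d_j)\le f(x)+\tau v_j .$$
Together with (2) and (4), this implies
$$(1-m)\tau|v_j|<\frac{L\tau^2}2|d_j-d_i|^2+\delta .$$
Because $|v_j|>\varepsilon/4$, the term $\delta$ is at most half of the left-hand side. From (9) and (8),
$$\Phi_j\le\Phi_i-\frac{m(1-m)\rho}{2L\tau}|v_j|\le\Phi_i-\theta\Phi_j .$$

Any $k+1$ consecutive steps contain either a serious step or such a pair $i,j$. Hence they divide $\Phi$ by at least $1+\theta$. Since $\Phi_1\le5|g(x_1)|^2/\rho$, the first inequality of (8) cannot hold at $n=1+(k+1)J$. Q.E.D.

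3.2. Take $\delta=0$ and $\rho\le L$. The two terms in $\theta$ have the same order when
$$\tau=\sqrt{\rho/L}.$$
Under quadratic growth we may take $\rho=\mu$, and the number of iterations is
$$O\Big(k\sqrt{L/\mu}\,\log\big(2+|g(x_1)|^2/(\mu\varepsilon)\big)\Big).$$
For $k=1$, this is the optimal rate of first-order methods on smooth strongly convex functions [16]. For $\tau=1$, the theorem gives back the factor $kL/\mu$ of [13].

Without growth, suppose that the initial level set lies within distance $R$ of $X^*$. Then $\rho=2\varepsilon/R^2$ satisfies (6), and the bound is $k\sqrt{LR^2/\varepsilon}$ up to a logarithm.

3.3. The term $\delta$ covers Hölder pieces, by a device used in [17]. Let the right-hand side of (4) be replaced by $H|u'-u|^{1+\nu}$, with $0\le\nu\le1$. According as this quantity exceeds $\delta$ or not, one sees that (4) holds for every $\delta>0$ with $L=2H^{2/(1+\nu)}\delta^{-(1-\nu)/(1+\nu)}$.

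Take $\delta=(1-m)\tau\varepsilon/8$ and the largest $\tau\le1$ such that $\tau^2L\le\rho$. Under (6), Theorem 1 gives, up to the same logarithm,
$$k\Big[1+\big(H^2/(\rho^{1+\nu}\varepsilon^{1-\nu})\big)^{1/(1+3\nu)}\Big]$$
iterations. For $k=1$ this expression is the optimal Hölder rate [13].

## 4. A NEW METHOD

From now on, $f$ belongs to the class of 2.2.

### 4.1. Motivation

With infinitely many pieces we cannot wait for two trial points to fall in the same one. We keep the short step but choose its target differently. The target will be the center of gravity of the region not yet excluded, as in the method of Levin [10] and Newman [18]. To remove the dependence on dimension, we weight this region by a Gaussian measure.

Let $\gamma$ be the centered Gaussian measure with covariance $s^2I$. A *slab* is a set $\{\xi:|(b,\xi)|\le\omega\}$. We use three facts.

(G1) A half-space containing the center of gravity of a log-concave probability density has probability at least $1/e$ [14, Lemma 5.12]. Thus a central cut of a convex set keeps between $0.36$ and $0.64$ of its $\gamma$-measure.

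(G2) The $\gamma$-measure of an intersection of finitely many slabs is at least the product of their measures (Šidák [19]). Passing to the limit, the same holds for countably many.

(G3) If $S=-S$, then $\gamma(x+S)\ge\exp(-|x|^2/(2s^2))\,\gamma(S)$. This follows by averaging the density at $x+\xi$ and $x-\xi$.

### 4.2. Justification

Theorem 4 of [9] says that a linearization obtained from a short null-step still cuts off the end of the full step. For a minimax function more is true. If the new gradient is far from the family $\nabla c(x,\cdot)$, the cut is deeper, by an amount proportional to $1/\tau$.

**Theorem 2:** *Let $0<\tau\le1/2$ and $u=x+\tau(z-x)$. Write $g(u)=\nabla c(u,y)$, where $y$ is a maximizer at $u$, and set $b=g(u)-\nabla c(x,y)$. If $f(u)>f(x)-\tau\eta$, then*
$$\ell_u(z)>f(x)-\eta+\frac{|b|^2}{4L\tau}.$$

*Proof:* Set $\alpha=f(x)-\ell_u(x)$. The function $\ell_u$ is the tangent of $c(\cdot,y)$ at $u$. By (a) and [16, Theorem 2.1.5],
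$$\alpha\ge c(x,y)-\ell_u(x)\ge|b|^2/(2L).$$
On the other hand,
$$f(x)-\tau\eta<\ell_u(u)=(1-\tau)(f(x)-\alpha)+\tau\ell_u(z).$$
Thus $\ell_u(z)>f(x)-\eta+(1-\tau)\alpha/\tau$, and $1-\tau\ge1/2$. Q.E.D.

A linearization error pays for a gradient deviation in a similar way in Allen-Zhu's method for finite sums [1]. Acceleration through a sequence of local problems also underlies [3].

It remains to control the family $\nabla c(x,\cdot)$ at one fixed $x$. We use the chaining argument for small Gaussian balls [20].

**Theorem 3:** *There is a constant $K$, depending only on $p$ and $r$, with the following property. For $|x|\le2R$ and $\eta>0$, there are countably many slabs on whose intersection*
$$|(\nabla c(x,y),\xi)|\le\eta/2\quad\text{for all }y\in Y,$$
*and the product of whose measures is at least $\exp\big(-K\max\{1,sM/\eta\}^q\big)$.*

*Proof:* For $j\ge0$, divide $Y$ into $2^{jp}$ dyadic cubes of side $2^{-j}$. For such a cube $Q$, let $P_Q$ be the Taylor polynomial of degree $r-1$ of $\nabla c(x,\cdot)$ at the center $y_Q$. By (b), its error on $Q$ is at most $Mp^r2^{-jr}$.

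Let $Q'$ be the parent of $Q$, with $P_{Q'}=0$ if $j=0$. On $Q$, the difference $P_Q-P_{Q'}$ is bounded by a constant times $M2^{-jr}$. Expand it in monomials of $2^j(y-y_Q)\in[-\frac12,\frac12]^p$. There are at most $r^p$ vector coefficients, and each has norm at most $C_1M2^{-jr}$, where $C_1$ depends only on $p,r$. Indeed, one can take scalar products with unit vectors and use the equivalence of norms on real polynomials of degree less than $r$.

Let $J$ be the least nonnegative integer with $C_1sM2^{-Jr}\le\eta/(12r^p)$. To each coefficient $b$ of level $j$ we attach the slab
$$|(b,\xi)|\le\omega_j=\frac{\eta}{12r^p}\,2^{-|j-J|/2}.$$
Along nested cubes shrinking to $y$, the differences $(P_Q-P_{Q'})(y)$ sum to $\nabla c(x,y)$. Hence, on the intersection of the slabs,
$$|(\nabla c(x,y),\xi)|\le r^p\sum_j\omega_j\le\frac\eta{12}\sum_{i\in\mathbb Z}2^{-|i|/2}<\frac\eta2 .$$

Let $\chi(t)$ be minus the logarithm of the probability that a standard normal variable lies in $[-t,t]$. At level $j=J+i$ we have $\omega_j\ge2^{ir-|i|/2}s|b|$. So minus the logarithm of the product of the measures is at most
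$$r^p\,2^{Jp}\sum_{i\in\mathbb Z}2^{ip}\chi\big(2^{ir-|i|/2}\big).$$
The series converges, because $\chi(t)=O(\log(1/t))$ as $t\to0$ and $\chi(t)=O(e^{-t^2/2})$ as $t\to\infty$. Finally, by the minimality of $J$, the number $2^{Jp}=(2^{Jr})^q$ is at most a constant times $\max\{1,sM/\eta\}^q$. Q.E.D.

### 4.3. The Algorithm

The method proceeds in phases. A phase receives $\eta\le MR/4$ and a point $x$ with $|x|\le2R$ and $f(x)\le f^*+4\eta$.

Within a phase, $B$, $\kappa$ and $T$ are the quantities of 2.3 with $\eta$ in place of $\varepsilon$. In particular $1\le T\le B^2$. We take
$$s^2=\frac{R^2}{8T},\qquad \tau=\begin{cases}\min\{1/2,\ T/\kappa\}&\text{if }\kappa\le B^4,\\ 1/2&\text{otherwise.}\end{cases}\tag{10}$$
Initially $f_0=f(x)$, and $Z$ is the whole space.

*Step 1.* If $f(x)\le f_0-\eta$, or if at least $28(1+K)T$ cuts have been made, END the phase. Otherwise compute the center of gravity $z$ of $\gamma$ restricted to $Z$. If $|z|>2R$, set $g=z$ and go to Step 3.

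*Step 2.* Call the oracle at $u=x+\tau(z-x)$ and set $g=g(u)$. If $g=0$, STOP: $u$ is optimal. If $f(u)\le f(x)-\tau\eta$, replace $x$ by $u$ and go to Step 1 (serious step). Otherwise go to Step 3 (null-step).

*Step 3.* Make a cut: replace $Z$ by $Z\cap\{\zeta:(g,\zeta-z)\le0\}$. Go to Step 1.

All the points $x$ and $u$ stay in the ball of radius $2R$.

The first phase starts from $x=0$ and $\eta=MR/4$. This is legitimate because $f(0)-f^*\le|g(0)|R\le MR$. After each phase we multiply $\eta$ by $3/4$, and we finish when $4\eta\le\varepsilon$.

### 4.4. Convergence

**Theorem 4:** *Assume (a), (b), (c), and let $0<\varepsilon\le MR$. In any dimension, the method finds a point of value at most $f^*+\varepsilon$ in at most $C\,T(\varepsilon)$ calls, where $C$ depends only on $p$ and $r$.*

*Proof:* We first count the calls in one phase. If $\kappa\le B^4$, then $T$ equals the maximum in (5), so that
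$$1\le(B/\sqrt T)^q\le T,\qquad \frac\kappa T\,(B/\sqrt T)^q\le T .$$
By (10), this gives
$$\frac1\tau\,(B/\sqrt T)^q\le2T.\tag{11}$$
In both cases of (10), therefore, $1/\tau\le2T$.

Each serious step lowers $f$ by at least $\tau\eta$. Hence there are at most $\lceil1/\tau\rceil\le2/\tau$ serious steps, and null-steps are made from at most $2/\tau$ different points $x$. The phase uses at most $(33+28K)T$ calls.

Next we show that the phase ends with $f(x)\le f^*+3\eta$. This is clear if $f_0<f^*+3\eta$, or if the phase ends because $f(x)\le f_0-\eta$. So it suffices to suppose $f_0\ge f^*+3\eta$ and to show that the limit on the number of cuts is never reached.

At a null-step we then have $f(x)>f^*+2\eta$. Since $\ell_u(x^*)\le f^*$, Theorem 2 gives
$$(g,z-x^*)>\eta+\frac{|b|^2}{4L\tau},\qquad g=\nabla c(x,y)+b.\tag{12}$$
Suppose that $N$ cuts have been made. We construct an intersection of slabs $S$ such that $x^*+S\subset Z$. For this, each cut must satisfy $(g,\xi)\le(g,z-x^*)$ for all $\xi\in S$. There are three cases.

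- *A cut with $|z|>2R$.* Here $(g,z-x^*)>R|g|\ge2s|g|$. We impose $|(g,\xi)|\le2s|g|$.

- *A null-step when $\kappa>B^4$.* Here $T=B^2$, so $2s|g|\le2sM<\eta$. By (12), it suffices again to impose $|(g,\xi)|\le2s|g|$.

- *A null-step when $\kappa\le B^4$.* Here (10) gives $8L\tau s^2\le\eta$. The right-hand side of (12) is then at least $\eta+2s^2|b|^2/\eta\ge\eta/2+2s|b|$. We impose $|(b,\xi)|\le2s|b|$, together with the slabs of Theorem 3 at $x$. The latter serve for all the null-steps made from $x$.

Each cut thus contributes one slab of its own, which has measure at least $3/4$ by Chebyshev's inequality.

The slabs of Theorem 3 occur only when $\kappa\le B^4$, and for at most $2/\tau$ points. We have $\max\{1,sM/\eta\}\le B/\sqrt T$. By (11), the product of all their measures is at least $\exp(-4KT)$.

Since $|x^*|^2/(2s^2)\le4T$, facts (G1)–(G3) yield
$$0.64^N\ge\gamma(Z)\ge\gamma(x^*+S)\ge0.75^N\exp\big(-4(1+K)T\big).$$
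As $\log(0.75/0.64)>1/7$, we conclude that $N<28(1+K)T$, as required.

It remains to add up the phases. Each of the three expressions in (5) is proportional to a power of $1/\varepsilon$, with an exponent in $]0,2]$ depending only on $q$. Hence $T(\eta)$ grows at least geometrically from one phase to the next. The last phase has $\eta>\varepsilon/4$, so that $T(\eta)\le16\,T(\varepsilon)$. Q.E.D.

For fixed $L,M,R$ and $p<2r$, the step (10) in the last phase has order
$$\tau\asymp\varepsilon^{(2r-p)/(p+4r)}.$$
This is $\varepsilon^{1/5}$ when $p=r=1$. When $p\ge2r$, the kinks are the dominant cost and $\tau$ stays bounded away from zero.

### 4.5. Optimality

We now show that no deterministic method does better. The construction places independent hard functions on disjoint cells of $Y$. Each is a smoothed maximum in the manner of [6, 15]. Independent copies play a similar role for finite sums in [21].

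**Theorem 5:** *There is a constant $C'$, depending only on $p$ and $r$, with the following property. Let $0<\varepsilon\le MR/C'$, and let the dimension be at least $2T(\varepsilon)$. Any deterministic method that finds a point of value at most $f^*+\varepsilon$ for every problem of 2.2 needs at least $T(\varepsilon)/C'$ calls on one of them.*

*Proof:* Fix a $C^\infty$ function $\psi:\mathbb R^p\to[0,1]$, supported in $]-\frac12,\frac12[^p$, with $\psi(0)=1$. Let $C_2\ge1$ bound its partial derivatives of order at most $r$. Let $h,l$ be positive integers, set $k=h^p$, and suppose that
$$16C_2^2\,h^{2r}kl\le B^2,\qquad\text{and either } l=1 \text{ or } 8kl^2\le\kappa.\tag{13}$$
We prove that $kl$ calls are needed, and then choose $h$ and $l$.

*The problem.* Take orthonormal vectors $e_{ji}$, for $1\le j\le k$ and $1\le i\le l$. Set
$$\sigma=\frac{4\varepsilon\sqrt{kl}}R,\qquad \beta_i=2\varepsilon\Big(2-\frac il\Big),$$
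$$\varphi_j(x)=\max_{\lambda\ge0,\ \sum\lambda_i=1}\Big\{\sum_{i=1}^l\lambda_i\big[\sigma(e_{ji},x)+\beta_i\big]+\frac{\sigma^2}{2L}\big(1-|\lambda|^2\big)\Big\}.\tag{14}$$
The maximizing $\lambda$ is the projection onto the simplex of the vector with components $(L/\sigma^2)[\sigma(e_{ji},x)+\beta_i]$. Hence $\varphi_j$ is convex, and its gradient $\sigma\sum_i\lambda_ie_{ji}$ is $L$-Lipschitz and of norm at most $\sigma$.

Divide $Y$ into $k$ cubes of side $1/h$, with centers $y_j$, and define
$$c(x,y)=\sum_{j=1}^k\psi\big(h(y-y_j)\big)\,\varphi_j(x).$$
The supports are disjoint, so (a) holds and $f=\max\{0,\varphi_1,\dots,\varphi_k\}$. The first condition in (13) says that $C_2h^r\sigma\le M$, which gives (b). The second says that
$$\sigma^2/L\le2\varepsilon/l\quad\text{if } l\ge2.\tag{15}$$

Let $x^*=-(R/\sqrt{kl})\sum_{j,i}e_{ji}$, so that $|x^*|=R$. At $x^*$, every square bracket in (14) is at most $-2\varepsilon/l$. The last term of (14) vanishes if $l=1$, and is at most $\varepsilon/l$ otherwise. Thus $f(x^*)=0=f^*$, and (c) holds.

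*The resisting oracle.* We choose the vectors while the method runs. Suppose that $e_{j1},\dots,e_{jn_j}$ have been chosen for each $j$, and that a call is made at $x$. Every vector not yet chosen will be orthogonal to $x$. This already determines all the values $\varphi_j(x)$ and the maximizers in (14).

Such a maximizer has $\lambda_i=0$ for $i\ge n_j+2$. Otherwise, moving weight from index $i$ to index $n_j+1$ would increase the expression in (14) at a rate at least
$$\frac{2\varepsilon}l-\frac{\sigma^2}L\,(\lambda_{n_j+1}-\lambda_i),$$
which is positive by (15).

We select the first $j$ maximizing $\varphi_j(x)$. If $n_j<l$, we choose $e_{j,n_j+1}$ orthogonal to the vectors already chosen and to all the points queried so far, including $x$. We then return $\varphi_j(x)$ and $\nabla\varphi_j(x)$.

Each call fixes at most one vector. Suppose that the method makes fewer than $kl$ calls. Then some $e_{jl}$ is still free when it announces its result. We choose all the free vectors orthogonal to the queries and to the result, which is possible in dimension at least $2kl$.

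At each of these points, $f\ge\beta_l=2\varepsilon>0$. So every answer was a correct answer for $f$, corresponding to one of the centers $y_j$, and the result has an error of at least $2\varepsilon$.

*Choice of $h$ and $l$.* We may suppose $B\ge4C_2$. The choice
$$l=1,\qquad h=\big\lfloor(B/(4C_2))^{2/(p+2r)}\big\rfloor$$
satisfies (13), and $kl$ lies between a constant multiple of $B^{2q/(q+2)}$ and $B^{2q/(q+2)}$ itself. This settles the case $T=B^{2q/(q+2)}$.

Otherwise $T\le B^2$ and $T^{2+q/2}\le\kappa B^q$. With $C_3=2^{p+4}C_2^2$, take
$$h=\big\lfloor(B/\sqrt T)^{1/r}\big\rfloor,\qquad l=\lfloor T/(C_3k)\rfloor .$$
Then $2^{-p}(B/\sqrt T)^q\le k\le(B/\sqrt T)^q$.

If $l=0$, then $T^{1+q/2}<C_3B^q$, and the first choice again suffices. If $l\ge1$, then
$$h^{2r}kl\le\frac{B^2}{C_3},\qquad kl^2\le\frac{2^p\,T^{2+q/2}}{C_3^2B^q}\le\frac\kappa8 .$$
So (13) holds, with $T/(2C_3)\le kl\le T$. Q.E.D.

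### 4.6. Limits of the Results

Theorem 1 concerns a constant matrix and an undiminished bundle. It says nothing about the quasi-Newton update proposed in [9]. Its best step uses the ratio $\rho/L$, whereas the methods of [12, 13] adapt to unknown smoothness. We have shown that this step produces acceleration, but we have not proved that other values of $\tau$ fail to do so.

Theorem 4 counts only oracle calls and uses exact centers of gravity. Theorem 5 is proved only for deterministic methods. We do not know whether the bound (5) can be attained with a quadratic program such as (1) in place of the center of gravity.
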